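\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\gM}{\mathcal M}
\newcommand{\uz}{\underline{0}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Price of Plausible Deniability on Fixed Report Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor who acts on whistleblower reports can expose a reporter through its choice of targets. Richter and Kusner formalized protection against this as $(0,\delta)$-differential privacy of the audit transcript, where the report stream is fixed in advance and each audit clears the reports on its target. We determine how large a lead in pending reports an organization must have before a private auditor can be relied on to select it. With four or more targets, $T$ rounds and $V$ reports, the answer is $\Theta(\delta^{-1}\log\log\min\{T,\delta V\})$. The main result is the lower bound. It applies to every online mechanism and every $\delta\le 1/2$, and it uses only streams that cannot react to the audits. The matching mechanism never misses such a leader and does not need to know $T$ or $V$. With two targets the answer drops to $\Theta(1/\delta)$ at every horizon, although no bounded lead suffices once the stream may react. Two-target auditing is therefore a natural problem that separates oblivious from adaptive privacy under continual observation.
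\end{abstract}

\section{Introduction}
\label{sec:intro}

A confidential reporting channel hides who wrote a report, but an organization still sees when it is audited. Richter and Kusner~\cite{RK} proposed a model for limiting what it learns. In each round the auditor receives reports and audits one target, which clears the reports pending against that target. Adding one report may change the law of the whole audit sequence by at most $\delta$ in total variation. Subject to this, the auditor wants to select the most-reported target. They show that randomized response is nearly useless here, and they build an auditor from private continual counters whose accumulated noise is of order $\delta^{-1}\log T$.

This leaves the basic question about the model open. \emph{How many more reports must one organization have than all others before a deniable auditor can be relied on to audit it?} In particular, can a standing institution announce one such number and honor it for as long as it operates?

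There are good reasons to expect that $O(1/\delta)$ is enough. The auditor publishes no counts, so lower bounds for continual counting do not apply. A report matters only until the next audit of its target, and over one such period a random offset of size $1/\delta$ hides it. Indeed, the logarithmic lower bound for detecting a single threshold crossing is known to fail at constant $\delta$~\cite{CLNSS}. An adversary who chose reports while watching the audits could wait for an unlucky offset, but in the model of~\cite{RK} the stream is fixed in advance. The mechanism can even compute the probability of each audit history and abandon privacy on the rare ones.

We show that this expectation is correct for two targets and wrong for four or more, and we find the exact rate.

\subsubsection*{Our contributions:}
\begin{itemize}
\item \textbf{A lower bound for every mechanism (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}).} With four targets, a lead of $\Omega(\delta^{-1}\log\log\min\{T,\delta V\})$ is necessary on fixed streams. The proof uses the auditor's own backlog as memory, so that one stream poses different tests to different audit histories. A potential argument over the distribution of these histories then contradicts privacy.
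\item \textbf{A matching mechanism (Section~\ref{sec:upper}, Theorem~\ref{thm:utility}).} The same lead suffices with probability one, for any number of targets and without knowledge of the horizon. The two bounds also show that, for a fixed number $C\ge4$ of targets and long horizons, the optimal per-round probability of missing a lead of $g$ decays as $\exp(-e^{\Theta(\delta g)})$ (Corollary~\ref{cor:round}).
\item \textbf{A separation with two targets (Section~\ref{sec:two}, Theorem~\ref{thm:two}).} With two targets a lead of $O(1/\delta)$ suffices forever on fixed streams, and no bounded lead suffices on adaptive streams. Bun, Gaboardi and Wagaman~\cite{BGW} asked for a more natural problem separating the two privacy models, and this is one.
\end{itemize}

\section{An Auditing Framework}
\label{sec:framework}

We use the model of~\cite{RK}. There are $C$ targets and $T$ rounds. A \emph{report stream} $R=(r_{t,c})$ gives the number of new reports about target $c$ in round $t$. After seeing the reports of rounds $1,\dots,t$, a mechanism $\gM$ audits a target $a_t\in[C]$. The \emph{transcript} is $\gM(R)=(a_1,\dots,a_T)$. We place no limit on the mechanism's memory or running time.

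The \emph{active count} $n_{t,c}$ is the number of reports about $c$ received since its last audit, including those of round $t$. A \emph{run} of $c$ starts in round $1$ or just after an audit of $c$, and it ends with the next audit of $c$. Write $n_t^*=\max_c n_{t,c}$. The \emph{deficit} in round $t$ is $d_t=n_t^*-n_{t,a_t}$.

\begin{definition}[Privacy]
$\gM$ is $(0,\delta)$-differentially private (DP) if $\tv(\gM(R),\gM(R'))\le\delta$ whenever $R'$ is obtained from $R$ by adding one report.
\end{definition}

\begin{definition}[Reliability]
Let $g\ge1$ be an integer. Target $c$ is a \emph{$g$-leader} in round $t$ if $n_{t,c}\ge n_{t,c'}+g$ for every $c'\ne c$. A \emph{$g$-miss} is a round in which a $g$-leader exists and is not audited. A mechanism is \emph{$g$-reliable up to volume $V$} if, on every stream with at most $V$ reports, the probability that any $g$-miss occurs is at most $1/10$. Let $g^*(C,T,V,\delta)$ be the least $g$ for which a $(0,\delta)$-DP mechanism with this property exists. We allow $V=\infty$.
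\end{definition}

Reliability asks nothing in rounds without a clear leader. Our mechanisms meet the stronger requirement that $d_t<g$ in every round of every execution.

\begin{theorem}[The optimal lead]
\label{thm:main}
Let $0<\delta\le1/2$ and $\Lambda=\min\{T,\delta V\}\ge4$. With absolute implied constants,
\[
g^*(C,T,V,\delta)=
\begin{cases}
\Theta\bigl(\delta^{-1}\log\log\Lambda\bigr) & \text{if } C\ge4,\\
\Theta\bigl(\delta^{-1}\bigr) & \text{if } C=2.
\end{cases}
\]
\end{theorem}

\begin{proof}
First, $g^*\ge0.4/\delta$ for every $C\ge2$. This is clear if $g^*>V$. Otherwise, put $g^*$ reports in round $1$ on either target $1$ or target $2$. The two streams are $2g^*$ reports apart, and their transcripts are at distance at least $0.8$. The remaining bounds are Theorem~\ref{thm:lower}, Proposition~\ref{prop:privacy} with Theorem~\ref{thm:utility}, and Theorem~\ref{thm:two}(i).
\end{proof}

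\section{A Lower Bound for Every Mechanism}
\label{sec:lower}

\begin{theorem}[No fixed lead suffices]
\label{thm:lower}
Let $C\ge4$, $0<\delta\le1/2$ and $\Lambda=\min\{T,\delta V\}\ge4$. If a $(0,\delta)$-DP mechanism is $g$-reliable up to volume $V$, then
\[
g>\frac{\log_2\log_2\Lambda-9}{72\,\delta}.
\]
\end{theorem}

Since $(\epsilon,\delta)$-DP implies $(0,\epsilon+\delta)$-DP, the theorem also covers $(\epsilon,\delta)$-DP with $\epsilon+\delta$ in place of $\delta$. We prove an impossibility result for an abstract game and then show that fixed streams can play it.

\subsection{A Restart Game}

The game follows one count through at most $N$ stages. In each stage the count grows and is compared with a threshold, and a responder decides whether to reset it. The threshold may depend on when the last reset happened.

Fix positive integers $g,b,N$ and put $U=N(3g+b)+g$. A \emph{script} $\sigma$ is a sequence of $|\sigma|\le N$ stages. Stage $i$ consists of a bit $u_i$ and integer thresholds $y_{i,\tau}\in[2g,U]$ for $0\le\tau<i$. We call $\tau$ a \emph{class}; it stands for the executions last reset at stage $\tau$. The count and the \emph{margin} of class $\tau$ at stage $i$ are
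\[
x_{i,\tau}=\sum_{j=\tau+1}^{i}(3g+bu_j),
\qquad
z_{i,\tau}=x_{i,\tau}-y_{i,\tau}.
\]
Thus $u_i$ says whether an extra batch of $b$ reports arrives, and $3g\le x_{i,\tau}\le U-g$.

\begin{definition}[Responder]
\label{def:responder}
A \emph{$(g,b,N)$-responder} assigns to each script $\sigma$ a law $P_\sigma$ on sequences $X_0,\dots,X_{|\sigma|}$ with $X_0=0$ and $X_i\in\{X_{i-1},i\}$, subject to three conditions.
\begin{enumerate}
\item[(R1)] If $\sigma'$ extends $\sigma$, then $(X_0,\dots,X_{|\sigma|})$ has law $P_\sigma$ under $P_{\sigma'}$.
\item[(R2)] If $\sigma$ and $\sigma'$ differ only in one bit $u_i$, then $\tv(P_\sigma,P_{\sigma'})\le1/2$.
\item[(R3)] Under each $P_\sigma$, the probability of any error is at most $1/10$. Stage $i$ is an \emph{error} if $X_i=i$ although $z_{i,X_{i-1}}\le-g$, or if $X_i=X_{i-1}$ although $z_{i,X_{i-1}}\ge g$.
\end{enumerate}
\end{definition}

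\begin{proposition}[No responder lasts]
\label{prop:game}
Let $L=\lceil2g/b\rceil$ and $N=(4L8^L+2)^{2\cdot8^L}$. No $(g,b,N)$-responder exists.
\end{proposition}

\begin{proof}[Proof sketch]
We build a script and give each class a rank in $\{0,\dots,L\}$. Rank $\ell$ certifies that the class is unlikely to be reset by tests at margin up to $\ell b-g$, whatever is done to the lower ranks. By (R3), rank $0$ is free and rank $L$ can hold little probability.

Add one batch. Then test the ranks from the bottom up, each at a margin $b$ above its certificate, until further tests cause almost no more resets. Without the batch, every test would have been within its certificate. So by (R2), a constant amount of probability survives, summed over all ranks. If we stop after some rank, its survivors earn the next certificate, and only lower ranks have been spoiled. For a suitable stopping point this raises the expectation of $8^{\mathrm{rank}}$ by $1/2$, which cannot happen $2\cdot8^L$ times. The full proof is in Appendix~\ref{app:game}.
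\end{proof}

Privacy is applied only to unconditional laws. This is why the mechanism gains nothing by recognizing rare histories.

\subsection{Playing the Game with a Fixed Stream}

\begin{proposition}[Four targets suffice]
\label{prop:simulation}
Let $C\ge4$, $b\delta\le1/2$, $T\ge21N^2$ and $V\ge231N^3U$. If a $(0,\delta)$-DP mechanism is $g$-reliable up to volume $V$, then a $(g,b,N)$-responder exists.
\end{proposition}

\begin{proof}[Proof sketch]
One target holds the count. The active count of a second target records the class, and two more serve as scratch space. The stream lists the tests of all classes in turn. During the test of any other class, the auditor faces an overwhelming leader and must audit it. These forced audits also update the record. Appendix~\ref{app:simulation} gives the stream explicitly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $b=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, and take $L,N$ as in Proposition~\ref{prop:game}. Then $L<8\delta g+1$ and $U\le N(4g+b)\le3LNb\le 3LN/(2\delta)$. The hypotheses of Proposition~\ref{prop:simulation} hold if $\Lambda\ge347LN^4$, so the two propositions give $\Lambda<347LN^4$. Since $4L8^L+2\le2^{6L}$,
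\[
\log_2\Lambda<9+L+48L8^L\le2^{9L}.
\]
Hence $\log_2\log_2\Lambda<9L<72\delta g+9$.
\end{proof}

\section{A Matching Mechanism}
\label{sec:upper}

\subsection{A Private Auditing Algorithm}

Algorithm~\ref{alg:main} adds a bounded offset to each active count. It redraws the offset whenever the age of the run doubles, where age is measured by a private clock that ticks about once every $m$ reports. For $k\ge0$, the offset law $\nu_k$ is supported on the integers in $[-w_k,w_k]$ and is given by
\[
\nu_k(j)\propto e^{-|j|/m},\qquad w_k=\lceil2m\ln(k+2)\rceil .
\]

\begin{algorithm}[H]
\caption{Auditing with a Report Clock}
\label{alg:main}
\begin{algorithmic}[1]
\Require Number of targets $C$; integer $m\ge2$
\State For each target, draw \emph{marks} $K_1<K_2<\cdots$, where $K_0=0$ and the gaps $K_j-K_{j-1}$ are independent and uniform on $\{m+1,\dots,2m\}$.
\For{$t=1,2,\dots$}
\For{each $c\in[C]$}
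\State Call $t$ a \emph{tick} of $c$ if, for some $j\ge1$, the $K_j$-th report ever filed on $c$ arrives now.
\State Let $\tau$ be the last audit of $c$ (or $0$), and $q$ the number of ticks of $c$ in $(\tau,t]$.
\State If $q=0$, give $c$ the score $0$.
\State Otherwise give $c$ the score $n_{t,c}+\xi_{c,\tau,k}$, where $k=\lfloor\log_2q\rfloor$.
\Statex \hspace{3em}(Each $\xi_{c,\tau,k}\sim\nu_k$ is drawn independently at its first use.)
\EndFor
\State Audit the target with the highest score, breaking ties by smallest index.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantee}

\begin{proposition}[Privacy]
\label{prop:privacy}
Algorithm~\ref{alg:main} is $(0,6/m)$-DP at every horizon. This remains true if, in a set of rounds fixed in advance, its choice is replaced by a target fixed in advance.
\end{proposition}

\begin{proof}[Proof sketch]
An extra report can be absorbed by lengthening one gap between marks and shifting offsets by one. The shift fails only at an endpoint of the support of $\nu_k$. For each $k$, an execution draws at most one offset from $\nu_k$ that could be in use when the report arrives, and the endpoint probabilities are summable in $k$. See Appendix~\ref{app:privacy}.
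\end{proof}

\begin{remark}[Restarts need their own proof]
\label{rem:reduction}
Proposition~3 of~\cite{RK} states that auditing the largest output of restarted $(0,\delta)$-DP counters, with ties broken uniformly, is always $(0,\delta)$-DP. This fails in general, because the instance that receives a report has been selected by its own earlier outputs. Take a counter that with probability $\delta$ is \emph{live} and outputs $-1/(1+s)$ on count $s$, and otherwise always outputs $0$. On the empty stream, all instances except possibly the newest eventually become live. Add a report at $(t^*,c^*)$, and consider the first target other than $a_{t^*-1}$ audited from round $t^*$ on. As $t^*$ and $T-t^*$ grow, it equals $c^*$ with probability tending to $1-1/C$, against at most $1/C$ without the report. The Toeplitz mechanism of~\cite{RK} is not affected, since the noise that hides a report there is drawn only once the report is filed.
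\end{remark}

\subsection{Utility Guarantee}

\begin{theorem}[Utility]
\label{thm:utility}
In every round of every execution of Algorithm~\ref{alg:main},
\[
d_t\le6m\ln\bigl(2+\log_2\min\{t,\,1+n_t^*/m\}\bigr).
\]
With $m=\lceil6/\delta\rceil$, $\delta\le1/2$ and $\Lambda\ge4$, this gives $g^*\le40\,\delta^{-1}\ln(2+\log_2\Lambda)$ for every $C$.
\end{theorem}

\begin{proof}
Any $2m$ consecutive reports on a target contain a mark. So if $q=0$, the score is within $2m$ of the active count. If $q\ge1$, it is within $w_k\le3m\ln(k+2)$. Marks are more than $m$ apart, so $q\le\min\{t,1+n_t^*/m\}$. Finally $2m\le3m\ln2$, and the deficit is at most twice the largest error of a score.
\end{proof}

Richter and Kusner measure error one round at a time. Our bounds carry over to that measure.

\begin{corollary}[Per-round error]
\label{cor:round}
Let $C,T\ge4$, $0<\delta\le1/2$ and $0<\beta\le1/40$. Let $g_\beta$ be the least $g$ such that some $(0,\delta)$-DP mechanism has a $g$-miss with probability at most $\beta$ in each round of each stream. Then
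\[
\Omega\bigl(\delta^{-1}\log\log\min\{T,1/\beta\}\bigr)
\le g_\beta\le
O\bigl(\delta^{-1}\log\log\min\{T,C/\beta\}\bigr).
\]
The bounds match whenever $\beta\le1/C$.
\end{corollary}

\begin{proof}
By a union bound, such a mechanism is $g$-reliable over the first $\min\{T,\lfloor1/(10\beta)\rfloor\}$ rounds, and Theorem~\ref{thm:main} applies with $V=\infty$. For the upper bound, choose a uniform residue modulo $\lceil1/\beta\rceil$. In rounds with that residue, override Algorithm~\ref{alg:main} and audit the targets in cyclic order. Proposition~\ref{prop:privacy} still holds. Each round is overridden with probability at most $\beta$, and no run is longer than $C\lceil1/\beta\rceil$. In the other rounds, the proof of Theorem~\ref{thm:utility} applies with $q\le\min\{T,C\lceil1/\beta\rceil\}$.
\end{proof}

\section{Two Audit Targets}
\label{sec:two}

In the \emph{adaptive} model of Jain et al.~\cite{JRSS}, an adversary chooses the reports of each round after seeing the earlier audits. In one round it names an extra report, which is either added or not. Adaptive $(0,\delta)$-DP requires its two views to be within $\delta$ in total variation.

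\begin{theorem}[Fixed and adaptive streams differ]
\label{thm:two}
Let $C=2$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] One mechanism is $(0,\delta)$-DP on fixed streams at every horizon and always has $d_t<3\lceil10/\delta\rceil$.
\item[(ii)] Let $T\ge4$. If a mechanism is adaptively $(0,\delta)$-DP and has a $g$-miss with probability at most $1/10$ against every adaptive adversary, then $g>(\log_2\log_2T-9)/(72\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (i), use Algorithm~\ref{alg:main} with one uniform offset per run. With only two targets, a fixed stream has no way to shield an old run while it tests a much younger one. It therefore gets only a constant number of chances to have an extreme offset in use at a given round. For (ii), an adaptive adversary plays the restart game directly. See Appendix~\ref{app:two}.
\end{proof}

Theorem~\ref{thm:lower} therefore cannot follow from a general equivalence between fixed and adaptive streams.

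\section{Limitations}

First, the case $C=3$ is open: we know only that $g^*$ lies between the two rates of Theorem~\ref{thm:main}. Second, Corollary~\ref{cor:round} leaves a factor $\log\log C$ when $\beta$ is constant. Third, the constants are not optimized. Theorem~\ref{thm:lower} exceeds the elementary bound $0.4/\delta$ only at astronomically long horizons, and we make no claim about empirical performance. Finally, as in~\cite{RK}, the auditor is trusted and the protected unit is one report.

\section{Related Work}

\paragraph{Whistleblower mechanisms.}
Chassang and Padr\'o i Miquel~\cite{CP} study how garbling reports protects informants from retaliation. The transcript-level definition, the reset rule and the deficit are from Richter and Kusner~\cite{RK}. Their negative results concern specific mechanisms, namely randomized response and greedy auditing.

\paragraph{Differential privacy under continual observation.}
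Continual counting was introduced in~\cite{DNPR,CSS}. Under $(0,\delta)$-DP with $\delta\le1/4$, its maximum error on binary streams is now known to be $\Theta(\delta^{-1}\log^{3/2}(\delta T))$ for large $\delta T$~\cite{BDL,HL}. Auditing is thus exponentially cheaper in its dependence on the horizon. The closest lower bound to ours is that of Cohen et al.~\cite{CLNSS} for detecting one threshold crossing. They too build a hard stream incrementally from the mechanism's stopping probabilities. Their $\Omega(\log T)$ bound needs $\delta=O(1/\log T)$, and they observe that error $O(1/\delta)$ is always achievable for their problem. Our step of extending a script until no continuation matters is in the spirit of the locking sequences of Blum and Blum~\cite{BB}.

\paragraph{Private selection.}
The set cover argument of Gupta et al.~\cite{GLMRT} adapts to auditing. If $c$ is selected with probability proportional to $e^{\delta n_{t,c}}$, an extra report multiplies the probability of any transcript by at most $e^\delta$. This gives $(0,\delta)$-DP, expected deficit $O(\delta^{-1}\log C)$ in each round, and $g^*=O(\delta^{-1}\log(CT))$. Algorithm~\ref{alg:main} combines other known tools: the persistent offset of the sparse vector technique~\cite{DNRRV}, private partitioning of a stream~\cite{DNRR}, doubling~\cite{CSS} and truncated Laplace noise~\cite{GDGK}.

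\paragraph{Oblivious and adaptive streams.}
Under pure DP, privacy on fixed streams implies privacy on adaptive ones, and under approximate DP it need not~\cite{DMRST}. Bun et al.~\cite{BGW} gave the first problem separating the two models, based on correlated vector queries. Henzinger, Safavi and Vadhan~\cite{HSV} show that parallel composition of approximate-DP continual mechanisms fails against an adversary who searches for a compromised instance. Remark~\ref{rem:reduction} is the same phenomenon, with the search carried out by the auditor itself.

\section{Conclusion}

With four or more targets, no deniable auditor can honor a fixed lead forever, even when the reports are fixed in advance. The lead must grow, but only doubly logarithmically in the smaller of the horizon and the scaled report volume $\delta V$, and it need not grow with the number of targets. The lower bound works because an accurate auditor stores its past random choices in its backlog, where later reports can read them. Other private systems whose decisions change their own state, such as schedulers and caches, may admit the same argument.

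\appendix

\section{Proof of Proposition~\ref{prop:game} (No Responder Lasts)}
\label{app:game}

Suppose that a responder exists. Set
\[
\eta=8^{-L}/4,\qquad Q=L/\eta+2,\qquad h_\ell=\ell b-g\quad(0\le\ell\le L).
\]
Then $N=Q^{2\cdot8^L}$, $L\eta\le1/32$, $h_0=-g$ and $h_L\ge g$.

For a set $G$ of classes, its \emph{mass} after $\sigma$ is $\mu_\sigma(G)=P_\sigma[X_{|\sigma|}\in G]$. An execution that leaves a class never returns to it. So by (R1), extending $\sigma$ cannot increase the mass of a class $\tau\le|\sigma|$.

A \emph{ranking} of $\sigma$ is a partition $G=(G_0,\dots,G_L)$ of $\{0,\dots,|\sigma|\}$, with empty parts allowed. Write $G_{\ge\ell}=\bigcup_{k\ge\ell}G_k$, and define the potential
\[
\Phi(\sigma,G)=\sum_{k=0}^L8^k\mu_\sigma(G_k)\le8^L .
\]
An extension of $\sigma$ is \emph{$\ell$-gentle} if every added stage $i$ has $z_{i,\tau}\le h_k$ for all $k\ge\ell$ and $\tau\in G_k$. Its bits, and its thresholds for all other classes, are unrestricted. The pair $(\sigma,G)$ is \emph{$H$-stable} if $|\sigma|+H\le N$ and, for every $1\le\ell\le L$, every $\ell$-gentle extension $\sigma'$ by at most $H$ stages satisfies
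\[
\mu_\sigma(G_{\ge\ell})-\mu_{\sigma'}(G_{\ge\ell})\le\eta .
\]

\begin{lemma}[Promotion]
\label{lem:promotion}
Let $H\ge1$ be an integer. If $(\sigma,G)$ is $QH$-stable, then there is an $H$-stable pair $(\sigma^+,G^+)$ with $\Phi(\sigma^+,G^+)\ge\Phi(\sigma,G)+1/2$.
\end{lemma}

The proposition follows from the lemma. The empty script with $G_0=\{0\}$ is $N$-stable and has potential $1$. Applying the lemma $2\cdot8^L$ times gives a potential above $8^L$, which is impossible.

\begin{proof}[Proof of Lemma~\ref{lem:promotion}]
Write $s=|\sigma|$ and $\alpha_k=\mu_\sigma(G_k)$, so that $\sum_k\alpha_k=1$.

\step{Step 1: The top rank is light.}
Consider extending $\sigma$ by one stage with $u_{s+1}=0$ and thresholds $y_{s+1,\tau}=x_{s+1,\tau}-g\in[2g,U]$. All margins equal $g\le h_L$. The extension is $L$-gentle, so mass at least $\alpha_L-\eta$ stays in $G_L$. Staying is an error, and (R3) gives
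\begin{equation}
\label{eq:top}
\alpha_L\le1/10+\eta .
\end{equation}
This extension is not used again.

\step{Step 2: Add a batch and probe the ranks from the bottom up.}
Let $\sigma_{-1}$ extend $\sigma$ by one stage with $u_{s+1}=1$ and all thresholds equal to $U$. All margins in this stage are at most $h_0$. For $0\le\ell<L$, call a later stage $i$ \emph{$\ell$-probing} if
\[
z_{i,\tau}\le h_{\ell+1}\ \text{ for }\tau\in G_\ell,
\qquad
z_{i,\tau}\le h_k\ \text{ for }k>\ell\text{ and }\tau\in G_k .
\]
For $\ell=0,\dots,L-1$ in turn, obtain $\sigma_\ell$ from $\sigma_{\ell-1}$ as follows. While some sequence of at most $H$ $\ell$-probing stages would lower the current mass of $G_{\ge\ell}$ by more than $\eta$, append such a sequence.

Mass is at most $1$, so fewer than $1/\eta$ sequences are appended for each $\ell$. Every script built in this way extends $\sigma$ by at most $1+LH/\eta\le(Q-1)H$ stages. In particular, there is always room for $H$ more. Put $\alpha'_\ell=\mu_{\sigma_\ell}(G_\ell)$.

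\step{Step 3: Privacy forces survivors.}
For $0\le\ell<L$, let
\[
E_\ell=\{X_s\in G_\ell,\ X_{|\sigma_\ell|}\ne X_s\}.
\]
These events are disjoint. By (R1), $E_\ell$ has probability $\alpha_\ell-\alpha'_\ell$ under $\sigma_{L-1}$.

Let $\tilde\sigma_\ell$ be $\sigma_\ell$ with $u_{s+1}$ changed to $0$. This lowers by $b$ the margin of every class $\tau\le s$ in every added stage. Each stage of $\sigma_\ell$ after stage $s+1$ is $j$-probing for some $j\le\ell$. So in all added stages of $\sigma_\ell$, a class in $G_k$ with $k\ge\ell$ has margin at most $h_k+b$. Hence $\tilde\sigma_\ell$ is an $\ell$-gentle extension of $\sigma$. It is also a prefix of $\tilde\sigma_{L-1}$.

For $\ell\ge1$, stability shows that $E_\ell$ has probability at most $\eta$ under $\tilde\sigma_{L-1}$. Under the same script, $E_0$ implies a reset at margin at most $-g$, so it has probability at most $1/10$. Applying (R2) to $\bigcup_\ell E_\ell$ gives
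\[
\sum_{\ell<L}(\alpha_\ell-\alpha'_\ell)\le\frac12+\frac1{10}+(L-1)\eta .
\]
Together with~\eqref{eq:top}, this yields
\begin{equation}
\label{eq:survivors}
\sum_{\ell<L}\alpha'_\ell\ge\frac3{10}-L\eta\ge\frac14 .
\end{equation}

\step{Step 4: Choose where to stop.}
Define $\Gamma_\ell=8^{\ell+1}\alpha'_\ell-\sum_{k\le\ell}8^k\alpha_k$. By~\eqref{eq:survivors},
\[
\sum_{\ell<L}8^{-\ell}\Gamma_\ell
\ge8\sum_{\ell<L}\alpha'_\ell-\frac87\sum_k\alpha_k\ge\frac67 .
\]
Since $\sum_\ell8^{-\ell}<8/7$, some $\ell<L$ has $\Gamma_\ell\ge3/4$. Fix this $\ell$ and put $\sigma^+=\sigma_\ell$. Let $G^+_{\ell+1}=G_\ell\cup G_{\ell+1}$, let $G^+_k=G_k$ for $k>\ell+1$, and put every other class of $\sigma^+$ in $G^+_0$.

The script $\sigma^+$ is an $(\ell+1)$-gentle extension of $\sigma$, so $G_{\ge\ell+1}$ has lost mass at most $\eta$. Therefore
\[
\Phi(\sigma^+,G^+)\ge8^{\ell+1}\alpha'_\ell+\sum_{k>\ell}8^k\alpha_k-8^L\eta
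=\Phi(\sigma,G)+\Gamma_\ell-\frac14\ge\Phi(\sigma,G)+\frac12 .
\]

\step{Step 5: The new pair is stable.}
We have $|\sigma^+|+H\le s+QH\le N$. Let $k\ge1$, and let $\sigma'$ be an extension of $\sigma^+$ by at most $H$ stages that is $k$-gentle for $G^+$.

If $k\le\ell+1$, then $G^+_{\ge k}=G_{\ge\ell}$ and the added stages are $\ell$-probing. The loss is at most $\eta$ because the loop of Step~2 stopped.

If $k>\ell+1$, then $G^+_{\ge k}=G_{\ge k}$, and $\sigma'$ is an extension of $\sigma$ by at most $QH$ stages that is $k$-gentle for $G$. Hence
\[
\mu_{\sigma^+}(G_{\ge k})-\mu_{\sigma'}(G_{\ge k})\le\mu_\sigma(G_{\ge k})-\mu_{\sigma'}(G_{\ge k})\le\eta .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:simulation} (Four Targets Suffice)}
\label{app:simulation}

\begin{proof}
We translate each script into a fixed stream on four targets $S,A,B,D$. Other targets receive no reports. Target $S$ holds the count of the game, which stays at most $U-g$. Put $W=4NU$. Steps 1 and 2 follow an execution with no $g$-miss, and triples list the active counts of $(A,B,D)$.

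\step{Step 1: One pass.}
Call an execution \emph{at position $p$}, for $0\le p\le N$, if its triple is $(4pU,0,0)$. Call it \emph{flagged} if its triple is $(0,f,0)$ with $2g\le f\le U$. A \emph{pass with threshold $y\in[2g,U]$} consists of the six rounds in Table~\ref{tab:pass}. After each pass, the names $B$ and $D$ are exchanged.

\begin{table}[ht]
\centering\small
\caption{Active counts after each audit of a pass, where $v=4pU$ and $v'=4(p+1)U\le W$. The underlined entry marks the audited target.}
\label{tab:pass}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}cllll@{}}
\toprule
Round & New reports & Position $p<N$ & Position $N$ & Flagged\\
\midrule
start & & $(v,0,0)$ & $(W,0,0)$ & $(0,f,0)$\\
1 & $(0,W{+}U,W{+}U{+}g)$ & $(v,W{+}U,\uz)$ & $(W,W{+}U,\uz)$ & $(0,\uz,W{+}U{+}g)$\\
2 & $(0,0,W{+}2U)$ & $(v,W{+}U,\uz)$ & $(W,W{+}U,\uz)$ & $(0,0,\uz)$\\
3 & $(4U,0,W{+}2U)$ & $(v',W{+}U,\uz)$ & $(\uz,W{+}U,W{+}2U)$ & $(4U,0,\uz)$\\
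4 & $(0,W{+}U,W{+}2U)$ & $(v',\uz,W{+}2U)$ & $(0,2W{+}2U,\uz)$ & $(4U,W{+}U,\uz)$\\
5 & $(0,W{+}3U,0)$ & $(v',\uz,W{+}2U)$ & $(0,\uz,0)$ & $(4U,\uz,0)$\\
6 & $(0,0,y)$ & $(v',0,\uz)$ & the test & $(\uz,0,y)$\\
\bottomrule
\end{tabular}
\end{table}

To check an entry, add the new reports to the entry above it. The underlined target then has count at least $4U$ and exceeds the other two by at least $g$. It is therefore a $g$-leader, and its audit is forced.

The only audit not covered by this check is the \emph{test}, in round 6 from position $N$. There the triple is $(0,0,y)$. If $D$ is audited, the execution ends the pass at position $0$. Otherwise the audit goes to $S$ or to a target with no reports, and the execution is flagged once the names are exchanged. Apart from the test, a pass moves position $p$ to $p+1$, keeps flagged executions flagged, and never audits $S$.

\step{Step 2: One stage.}
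Stage $i$ consists of $N+2$ passes and three closing rounds. In its first round, $S$ also receives $3g+bu_i$ reports. For $0\le\tau<i$, pass number $N+2-i+\tau$ has threshold $y_{i,\tau}$. The other passes have threshold $U$. The closing rounds are rounds 1 and 2 of Table~\ref{tab:pass}, followed by a round with no reports.

Define $X_0=0$. Put $X_i=X_{i-1}$ if the target then named $D$ is audited in round 6 of pass $N+2-i+X_{i-1}$ of stage $i$, and put $X_i=i$ otherwise. This defines $X$ as a function of any transcript, with or without misses. The function does not depend on the bits or thresholds.

We claim that after stage $i$ the execution is at position $i-X_i$, and $S$ has count $x_{i,X_i}$, where $x_{i,i}=0$. This holds for $i=0$. Let $\tau=X_{i-1}$. Stage $i$ starts at position $i-1-\tau<N$, and the count of $S$ becomes $x_{i,\tau}$. The execution begins pass $N+2-i+\tau$ at position $N$. This pass number lies in $[2,N+1]$, so no second test fits into the stage. Thus there is exactly one test, and it compares $x_{i,\tau}$ with $y_{i,\tau}$.

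Suppose $D$ is audited in the test. Then the passes advance the position by $N+2$ modulo $N+1$, to $p=i-\tau$. The first two closing rounds give the triple $(4pU,W+U,0)$. The last one forces an audit of $B$, which restores position $p$. Target $S$ is never audited.

Otherwise the execution is flagged at the end of the passes, and $S$ has count $0$ or $x_{i,\tau}\ge3g$. The first two closing rounds give the triple $(0,0,0)$. In the last one, $S$ is a $g$-leader unless its count is already $0$. So the stage ends at position $0$ with no reports pending on $S$. This proves the claim.

\step{Step 3: The responder.}
The stream has at most $N(6N+15)\le21N^2$ rounds. Each has at most $2W+3U\le11NU$ reports, where we use $U\ge4g+b$ for the first round of a stage. The volume is thus at most $231N^3U$. Pad the stream with empty rounds to length $T$, and let $P_\sigma$ be the law of $X$.

Condition (R1) holds because the mechanism is online. Changing one bit changes the stream by $b$ reports, so (R2) follows from the triangle inequality and $b\delta\le1/2$. In a test, $D$ is a $g$-leader if the margin is at most $-g$, and $S$ is a $g$-leader if the margin is at least $g$. An execution with no $g$-miss therefore has no error, which gives (R3).
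\end{proof}

\section{Proof of Proposition~\ref{prop:privacy} (Privacy of Algorithm~\ref{alg:main})}
\label{app:privacy}

We use a standard form of the noise-shifting argument.

\begin{lemma}[Shifting]
\label{lem:shift}
Let $f,f'$ be functions on a finite probability space. Suppose $\phi$ is an injection, defined on a set of probability at least $1-\alpha$, with $f'(\phi(\omega))=f(\omega)$ and $\Pr[\phi(\omega)]\ge(1-\epsilon)\Pr[\omega]$. Then the laws of $f$ and $f'$ are within $\alpha+\epsilon$ in total variation.
\end{lemma}

\begin{proof}
For every set $E$, we have $\Pr[f'\in E]\ge(1-\epsilon)(\Pr[f\in E]-\alpha)\ge\Pr[f\in E]-\alpha-\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:privacy}]
Fix a horizon, and let $R'$ be $R$ with an extra report at $(t^*,c^*)$. Only finitely many gaps and offsets can affect either transcript.

\step{Step 1: The ticks.}
Let $p$ be the number of reports on $c^*$ before round $t^*$, and let $J$ be the first index with $K_J>p$. Lengthen the $J$-th gap of $c^*$ by one. This fixes the marks up to $p$ and shifts all later marks by one. So the new marks give the same ticks on $R'$ as the old marks gave on $R$.

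The map preserves $J$, so it is injective. It also preserves probabilities. It is undefined only if the $J$-th gap equals $2m$. That requires some $j$ with $K_{j-1}\in(p-2m,p]$ whose gap is $2m$. At most two indices satisfy the first condition, and the $j$-th gap is independent of $K_{j-1}$. By Lemma~\ref{lem:shift}, the two laws of the ticks are within $2/m$.

It remains to fix the ticks, use them on both streams, and show that the transcripts are then within $4/m$.

\step{Step 2: A hybrid.}
Neighboring probabilities of $\nu_k$ have ratio at least $1-1/m$. Since $w_k\ge m$, the normalizing constant is at least $\sum_{|j|\le m}(1-|j|/m)=m$. Hence
\begin{equation}
\label{eq:edges}
\sum_{k\ge0}\nu_k(w_k)=\sum_{k\ge0}\nu_k(-w_k)\le\sum_{k\ge0}\frac1{m(k+2)^2}\le\frac1m .
\end{equation}
Divide each run of $c^*$ into \emph{blocks}: the rounds with $q=0$, and for each $k$ the rounds with $\lfloor\log_2q\rfloor=k$. Call the run and the block that contain $t^*$ \emph{critical}. The extra report adds one to the score of $c^*$ in the rounds $t\ge t^*$ of the critical run that have $q\ge1$. Define a hybrid process that adds this one only in the blocks after the critical block.

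In both comparisons below, lowering the score of a target that is not audited leaves the decision unchanged. This is also true in overridden rounds. The transcript determines which offset we shift, so both maps are injective.

\step{Step 3: From the hybrid to $R$.}
Run the hybrid. If the critical run ends with an audit in a block after the critical one, raise that block's offset by one. Otherwise change nothing. On $R$, the score of $c^*$ is then the same in the round of that audit and no higher in any other round of the run. So the transcript is the same.

The map fails only if a later block of the critical run has its offset at the upper endpoint. The start of the critical run is determined before round $t^*$, and none of these offsets can have been used by then. By~\eqref{eq:edges}, the failure probability is at most $1/m$. Lemma~\ref{lem:shift} bounds the distance by $2/m$.

\step{Step 4: From the hybrid to $R'$.}
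If the critical block has an offset, lower it by one. On $R'$, the scores from round $t^*$ on are then those of the hybrid. In earlier rounds of the block the score of $c^*$ is lower, but $c^*$ was not audited in them. So the transcript is again the same.

The map fails only if the critical offset is at the lower endpoint. Fix $k$. Let $I_k$ be the set of $\tau\in\{0,\dots,t^*-1\}$ for which the number of ticks of $c^*$ in $(\tau,t^*]$ lies in $[2^k,2^{k+1})$. For $\tau\in I_k$, let $F_\tau$ be the event that a run of $c^*$ starts in round $\tau+1$ and reaches its $2^k$-th tick. This event is decided before $\xi_{c^*,\tau,k}$ is first used, so it is independent of that offset.

The events $F_\tau$, $\tau\in I_k$, are disjoint. Indeed, once a run has used $2^k$ of these ticks, fewer than $2^k$ remain up to round $t^*$. The probability that the critical block has index $k$ and offset $-w_k$ is therefore at most
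\[
\sum_{\tau\in I_k}\Pr[F_\tau]\,\nu_k(-w_k)\le\nu_k(-w_k).
\]
By~\eqref{eq:edges} and Lemma~\ref{lem:shift}, the distance is at most $2/m$. Adding the bounds of Steps 1, 3 and 4 gives $6/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two} (Two Targets)}
\label{app:two}

\begin{proof}[Proof of part (i)]
Run Algorithm~\ref{alg:main} with $m=\lceil10/\delta\rceil$. In place of the offsets $\xi_{c,\tau,k}$, use one offset $\xi_{c,\tau}$ per run, uniform on $\{1,\dots,m\}$. Each score minus its active count lies in $(-2m,m]$, so $d_t<3m$ always.

\step{Step 1: Reduction to counting runs.}
Let $R'$ be $R$ with an extra report at $(t^*,c^*)$. By Step~1 of Appendix~\ref{app:privacy}, at a cost of $2/m$ we may fix the marks and use the ticks of $R$ on both streams. Lowering the offset of the run that contains $t^*$ by one turns an execution on $R$ into an execution on $R'$ with the same transcript. This map preserves probabilities, and it fails only if that offset is $1$.

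For $\tau<t^*$, let $F_\tau$ be the event that, on $R$, a run of $c^*$ starts in round $\tau+1$ and would contain $t^*$ if its offset were replaced by $1$. This event is independent of $\xi_{c^*,\tau}$, so the failure probability is $\frac1m\sum_\tau\Pr[F_\tau]$. We show that at most $8$ of these events hold at once. Lemma~\ref{lem:shift} then gives a total distance of at most $10/m\le\delta$.

\step{Step 2: At most eight runs qualify.}
Suppose $F_{\tau_1},\dots,F_{\tau_j}$ hold, with $\tau_1<\dots<\tau_j$ and $j\ge3$. For $i<j$, the run after $\tau_i$ ends before $t^*$ but would not with a different offset. It therefore uses its offset, so it contains a tick. Thus $(\tau_1,\tau_{j-1}]$ contains at least $j-2$ ticks, and hence more than $(j-3)m$ reports on $c^*$.

Let $t=\tau_j$, and let $r$ be the number of new reports on the other target in round $t$. In the actual execution $c^*$ is audited in round $t$, so its active count exceeds $r-3m$.

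Now replace $\xi_{c^*,\tau_1}$ by $1$. In this execution $c^*$ is not audited in rounds $\tau_1+1,\dots,t$. As there are only two targets, the other one is audited in both rounds $t-1$ and $t$. Its active count in round $t$ is exactly $r$, so that of $c^*$ is below $r+3m$.

The two counts of $c^*$ differ by at least the number of reports in $(\tau_1,\tau_{j-1}]$. Hence $(j-3)m<6m$, and $j\le8$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Take $b,L,N$ as in the proof of Theorem~\ref{thm:lower}, and suppose $T\ge2N$. An adaptive adversary plays stage $i$ of a script in two rounds. In the first, it gives $3g+bu_i$ reports to target $1$ and $y_{i,X_{i-1}}$ reports to target $2$. It sets $X_i=i$ if target $1$ is audited, and $X_i=X_{i-1}$ otherwise. In the second, it gives $U$ reports to target $2$. If there is no $g$-miss, this clears target $2$ and leaves target $1$ alone.

Conditions (R1) and (R3) follow as in Appendix~\ref{app:simulation}. Condition (R2) follows by applying adaptive privacy to the $b$ reports of a batch one at a time. This contradicts Proposition~\ref{prop:game}. So $T<2N$, and the calculation in the proof of Theorem~\ref{thm:lower} gives the stated bound.
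\end{proof}

\end{document}
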